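\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{latexsym}

\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\cO}{\mathcal{O}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pf}{\noindent\textbf{Proof.} }


\begin{document}

\title{Cost penalization in shape optimization with boundary observation: exact limits and sharp rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Murea and Tiba approximate plane shape optimization problems with boundary observation by penalizing the Dirichlet condition in the cost. They obtain a one-sided comparison of the optimal values and a boundary error of order $\epsilon^{1/2}$. After some preliminaries, we show in Section 3 that the penalized problem does not distinguish the integrand from certain subharmonic envelopes. In Section 4 we compute the limit of the penalized values for uniformly regular domains, give a necessary and sufficient condition for convergence to the true value, and obtain the sharp order $\epsilon$. In Section 5 we compute the limit without uniform regularity, when only the number of holes is bounded. The last section contains examples showing that the restrictions on the domains cannot be dropped.

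\vspace{3mm}
\textbf{MSC 2020:} 49Q10; 49J45; 31A05
\end{abstract}

\section{Introduction}

Optimal design problems whose cost is measured on the unknown boundary are classical. They arise when a flux has to be minimized or matched to a prescribed value, see Pironneau \cite{Pir}, Sokolowski and Zolesio \cite{SZ}. A model problem, on a family $\cO$ of subdomains of a bounded domain $D\subset\mathbb{R}^2$, is
\begin{gather}
m=\inf_{\Omega\in\cO}J(\Omega),\qquad J(\Omega)=\int_{\partial\Omega}j(x,n,\nabla y_\Omega)\,d\sigma,\label{1.1}\\
-\Delta y_\Omega=f\hbox{ in }\Omega,\qquad y_\Omega=0\hbox{ on }\partial\Omega.\label{1.2}
\end{gather}
The outward normal $n$ is included among the arguments of $j$ in order to cover costs such as $(\partial_ny_\Omega-\delta)^2$.

Murea and Tiba \cite{MT}, continuing Tiba \cite{T18} and their paper \cite{MT19}, write $\Omega=\Omega_g=\{g<0\}$ and parametrize $\partial\Omega_g$ by the Hamiltonian system of $g$. They replace (\ref{1.1}), (\ref{1.2}) by the fixed domain control problem
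\begin{gather}
m_\epsilon=\inf_{g,u}\int_{\partial\Omega_g}\Big[j(x,n,\nabla y)+\frac1\epsilon y^2\Big]d\sigma,\label{1.3}\\
-\Delta y=f+g_+^2u\hbox{ in }D,\qquad y=0\hbox{ on }\partial D.\label{1.4}
\end{gather}
Their approximation result \cite[Proposition 3.1]{MT} gives $m_\epsilon\le m$, and $\|y\|_{L^2(\partial\Omega_g)}=O(\epsilon^{1/2})$ along minimizing sequences. The method has since been applied to Neumann conditions \cite{MT20} and to clamped plates \cite{MT23}, with approximation statements of the same one-sided form. Further estimates for related problems are given in \cite{T18}, \cite{MT20}, the latter under uniform bounds on the level functions. Relaxation and existence for boundary integrals of the state itself are studied by Buttazzo and Maiale \cite{BM}.

When the gradient is observed, the penalty gives no control of the observed quantity. To our knowledge, it has not been decided whether $m_\epsilon\to m$ in this case. We show that the answer depends on two envelopes $j^*\le j^s\le j$ in the gradient variable. Here $j^s$ is the largest subharmonic minorant of $j$. When $j$ does not depend on $n$, $j^*$ is the largest minorant with subharmonic logarithm. Under the hypotheses stated in the respective sections, we prove the following.
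\begin{enumerate}
\item On the whole family of \cite{MT}, and for every $\epsilon$, replacing $j$ by $j^*$ does not change $m_\epsilon$. This sharpens the bound $m_\epsilon\le m$ (Proposition \ref{p3.1}).
\item On uniformly regular families, $m_\epsilon$ tends to the value of (\ref{1.1}) for $j^s$. Thus, for $j=j(x,\nabla y)$, the method converges for all data if and only if $j$ is subharmonic in the gradient. For smooth integrands that are convex or strictly subharmonic, the errors in the value, in the true cost of the computed domain and in the Dirichlet condition are $O(\epsilon)$. This order is sharp for the value and for the Dirichlet condition (Propositions \ref{p4.2}, \ref{p4.3}).
\item On the family of all domains with at most $N$ holes, $m_\epsilon$ tends to the minimum of the $j^*$-cost over a class of nonsmooth domains. Under a sign condition on $f$, this minimum is the value of (\ref{1.1}) for $j^*$ (Propositions \ref{p5.2}, \ref{p5.3}).
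\end{enumerate}
Without uniform regularity, convexity is not enough: one can have $m_\epsilon=0<m$ for all $\epsilon$, even for the cost $|\partial_ny|^2$. When the number of holes is unrestricted, we obtain the upper bound in item 1 and counterexamples to convergence, but no general formula for the limit.

Several ideas come from complex analysis. The construction of envelopes by iterated circular means is that of Edgar \cite{Ed}. Such means are realized by high powers of a holomorphic function in Bu and Schachermayer \cite{BS} and Poletsky \cite{Pol}. The identity behind (\ref{5.5}) is used in the study of harmonic measure, see Jones and Wolff \cite{JW}.

Section 2 fixes the setting and introduces the envelopes. Sections 3, 4 and 5 treat the three items above, and Section 6 contains the examples.

\section{Preliminaries and problem formulation}

We identify $\mathbb{R}^2$ with $\C$. If $h$ is harmonic, then $\overline{\nabla h}$ is holomorphic. If $H$ is holomorphic, then $\overline{\nabla\re H}=H'$. Let $f\in L^p(D)$, $2<p<\infty$, and let $w\in W^{2,p}_{loc}(\C)\subset C^1(\C)$ be the Newtonian potential of a compactly supported extension of $f$, so that $-\Delta w=f$ in $D$. The integrand $j(x,n,\xi)$ is continuous and nonnegative on $\overline D\times S^1\times\C$.

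Fix a $C^2$ domain $E$ with $\overline E\subset D$. We use three families:
\begin{itemize}
\item $\cO_\infty$ consists of all $C^2$ domains with $E\subset\Omega$ and $\overline\Omega\subset D$. It is the family of \cite{MT}, with the component of $\Omega_g$ containing $E$ selected.
\item $\cO_N$ consists of the domains of $\cO_\infty$ with at most $N$ holes.
\item $\cO^\rho$ consists of the domains of $\cO_\infty$ having interior and exterior tangent discs of radius $\rho$ at each boundary point.
\end{itemize}
All families $\cO\subset\cO_\infty$ considered below are assumed nonempty. A pair $[\Omega,y]$ is \emph{admissible} if $\Omega\in\cO$, $y\in W^{2,p}(\Omega)$ and $-\Delta y=f$ in $\Omega$. Writing $\|\cdot\|$ for the norm of $L^2(\partial\Omega)$, we put
$$
J_\epsilon(\Omega,y)=\int_{\partial\Omega}j(x,n,\nabla y)\,d\sigma+\frac1\epsilon\|y\|^2 .
$$
In (\ref{1.4}), $u$ is any measurable function with $g_+^2u\in L^p(D)$, so every state gives an admissible pair. Conversely, given an admissible pair, choose a level function $g$ positive outside $\overline\Omega$, extend $y$ with compact support in $D$, and take $u=-(\Delta y+f)/g^2$ outside $\overline\Omega$, as in \cite{MT}. Hence $m_\epsilon$ is the infimum of $J_\epsilon$ over the admissible pairs. We write $m(\cO,j)$ and $m_\epsilon(\cO,j)$ when the data need to be shown.

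Let $j^s(x,n,\cdot)$ be the largest subharmonic minorant of $j(x,n,\cdot)$. Put
$$
L_j(x,\nu,\zeta)=|\nu|\,j(x,\nu/|\nu|,\overline\zeta),\qquad (\nu,\zeta)\in(\C\setminus\{0\})\times\C .
$$
For $\nu=\nabla g$ and $\zeta=\overline{\nabla y}$, this is the cost per unit time along the Hamiltonian trajectory. Let $j^*(x,n,\xi)$ be the value at $(n,\overline\xi)$ of the largest plurisubharmonic minorant of $L_j(x,\cdot,\cdot)$. Finally, for $\beta\in\{0,1/2\}$, put
\begin{gather*}
M_{a,b}\,j(x,n,\xi)=\frac1{2\pi}\int_0^{2\pi}L_j\big(x,n(1+be^{i\theta}),\overline\xi+ae^{i\theta}\big)d\theta,\\
R_\beta j=\inf\{M_{a,b}\,j;\ a,b\in\C,\ |b|\le\beta\}.
\end{gather*}
We call $v\ge0$ \emph{log-subharmonic} if $\log v$ is subharmonic or $v\equiv0$. Sums and products of such functions are log-subharmonic.

\begin{proposition}\label{p2.1}
The iterates $R_0^kj$ and $R_{1/2}^kj$ are upper semicontinuous and decrease to $j^s$ and $j^*$, respectively. If $j$ does not depend on $n$, then $j^*(x,\cdot)$ is the largest log-subharmonic minorant of $j(x,\cdot)$.
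\end{proposition}

\pf By Fatou's lemma, $R_\beta$ preserves upper semicontinuity of locally bounded functions, and $0\le R_\beta j\le j$. By monotone convergence, the limit $j_\infty$ of the iterates satisfies $j_\infty\le M_{a,b}\,j_\infty$ for $|b|\le\beta$. In view of the homogeneity in $\nu$, this is the required submean inequality. Any competing minorant stays below all the iterates, by induction.

If $j$ does not depend on $n$, neither does $j^*$, and $|\nu|j^*(x,\overline\zeta)$ is plurisubharmonic. Then $|e^{c\zeta}|j^*(x,\overline\zeta)$ is subharmonic for every $c\in\C$, which is the classical criterion for log-subharmonicity. Conversely, $|\nu|v(\overline\zeta)$ is plurisubharmonic when $v$ is log-subharmonic.\quad$\Box$

\medskip
For the limit theorems we shall assume that
\begin{equation}\label{2.1}
\log(1+j)\hbox{ is uniformly continuous on }\overline D\times S^1\times\C .
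\end{equation}
An inequality $1+j(x',n',\cdot+\eta)\le c\,(1+j(x,n,\cdot))$ passes to the subharmonic envelopes, so $j^s$ inherits (\ref{2.1}). In the same way, if $j=j(x,\xi)$ satisfies (\ref{2.1}) and $\inf j>0$, then $\log j^*$ is uniformly continuous.

We use standard facts on plane potential theory \cite{Ra}, Hardy spaces \cite{Du} and conformal maps \cite{Pom}, and the following two results.

\begin{proposition}[Mergelyan; Hartogs and Rosenthal; see \cite{Ga}]\label{p2.2}
Let $K\subset\C$ be compact. If $\C\setminus K$ has finitely many components, each function continuous on $K$ and holomorphic in its interior is a uniform limit of rational functions whose finite poles lie at prescribed points, one in each bounded component. If $K$ has area zero, each continuous function on $K$ is a uniform limit of rational functions with poles off $K$.
\end{proposition}

\begin{proposition}[\v Sver\'ak \cite{Sv}]\label{p2.3}
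Let $\Omega_k$, $\Omega'$ be open subsets of a disc $B$. Suppose that the sets $\overline B\setminus\Omega_k$ have a bounded number of components and converge to $\overline B\setminus\Omega'$ in the Hausdorff metric. Then, for $\varphi\in L^2(B)$, the solutions of $-\Delta v=\varphi$ in $H^1_0(\Omega_k)$ converge in $H^1_0(B)$ to the solution in $H_0^1(\Omega')$.
\end{proposition}

\section{Approximation and relaxation}

Fast oscillations of the state and of the boundary change the observation by a finite amount, while their effect on the penalty tends to zero. This has the following consequence.

\begin{proposition}\label{p3.1}
For every $\epsilon>0$, every $\cO\subset\cO_\infty$ and every $N\le\infty$,
\begin{align}
m_\epsilon(\cO,j)&=m_\epsilon(\cO,j^s)\le m(\cO,j^s),\label{3.1}\\
m_\epsilon(\cO_N,j)&=m_\epsilon(\cO_N,j^*)\le m(\cO_N,j^*).\label{3.2}
\end{align}
\end{proposition}

\pf The inequalities follow by taking $y=y_\Omega$. We prove the equalities together, with $\beta=0$ for (\ref{3.1}), and with $\beta=1/2$, $\cO=\cO_N$ for (\ref{3.2}). The main point is that every admissible pair satisfies
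\begin{equation}\label{3.3}
m_\epsilon(\cO,j)\le\int_{\partial\Omega}R_\beta j(x,n,\nabla y)\,d\sigma+\frac1\epsilon\|y\|^2 .
\end{equation}
Write $y=w+h$ and $\phi=\overline{\nabla h}$.

\emph{Step 1.} If $\beta=1/2$, we may assume that $\Omega$ is smooth and contains $\overline E$. Indeed, approximate $\phi$ uniformly on $\overline\Omega$ by rational functions with one pole in each hole. A small change of the residues makes their periods purely imaginary, like those of $\phi$. Thus $h$ is a limit in $C^1(\overline\Omega)$ of functions harmonic near $\overline\Omega$. For each of these, approximate $\Omega$ from outside by smooth domains, with $C^1$ convergence of the boundaries. The right side of (\ref{3.3}) is upper semicontinuous under both approximations.

\emph{Step 2.} For each component $\Gamma$ of $\partial\Omega$, let $\Theta_\Gamma$ map conformally onto the unit disc that side of $\Gamma$, in the Riemann sphere, which contains $\Omega$. Elliptic regularity and Hopf's lemma, applied to $\log|\Theta_\Gamma|$, give $\Theta_\Gamma\in W^{2,p}(\Omega)$ and $\Theta_\Gamma'\ne0$ on $\Gamma$. On the other components, $|\Theta_\Gamma|<1$. Define $\Theta:\partial\Omega\to S^1$ by $\Theta=\Theta_\Gamma$ on $\Gamma$.

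For each continuous $c:\partial\Omega\to\C$ there are holomorphic functions $H_k[c]\in W^{2,p}(\Omega)$, smooth on $\overline\Omega$ if $\Omega$ is smooth, such that
\begin{equation}\label{3.4}
H_k[c]\to0\hbox{ uniformly on }\overline\Omega,\qquad H_k[c]'-c\,\Theta^k\to0\hbox{ uniformly on }\partial\Omega .
\end{equation}
If $c=\Theta_\Gamma'\sum_lc_{\Gamma,l}\Theta_\Gamma^l$ on each $\Gamma$, with finite sums over $l\in\mathbb{Z}$, we take, for large $k$,
$$
H_k[c]=\sum_{\Gamma,l}\frac{c_{\Gamma,l}}{k+l+1}\,\Theta_\Gamma^{k+l+1}.
$$
Such functions $c$ are dense, and a diagonal choice gives the general case. We take $H_k[0]=0$.

\emph{Step 3.} Let $a,b$ be continuous on $\partial\Omega$, with $|b|\le\beta$. Put
$$
T_k(z)=z+H_k[b](z),\qquad h_k=h+\re\big(H_k[a+b\phi]+H_{2k}[ab]\big).
$$
If $\beta=0$, then $T_k$ is the identity. If $\beta=1/2$, then $|T_k'-1|\le3/4$ on $\overline\Omega$ for large $k$, by the maximum principle. Two points $z,z'$ with the same image are at distance $o(1)$, so they are joined in $\overline\Omega$ by a path of length at most $\frac54|z-z'|$. Then $|z-z'|\le\frac{15}{16}|z-z'|$, and $T_k$ is injective. The smooth domain $T_k(\Omega)$ has the same number of holes as $\Omega$. Since $T_k$ tends uniformly to the identity, $T_k(\Omega)$ contains $E$ and has its closure in $D$ for large $k$.

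In both cases, $\Omega_k=T_k(\Omega)$ and $y_k=w+h_k\circ T_k^{-1}$ form an admissible pair. Uniformly on $\partial\Omega$, (\ref{3.4}) gives
$$
T_k'=1+b\Theta^k+o(1),\qquad \overline{\nabla h_k}=(\phi+a\Theta^k)(1+b\Theta^k)+o(1).
$$
Hence $y_k\circ T_k=y+o(1)$ and $\overline{\nabla y_k}\circ T_k=\overline{\nabla y}+a\Theta^k+o(1)$. A change of variables yields
$$
J_\epsilon(\Omega_k,y_k)=\int_{\partial\Omega}L_j\big(x,n(1+b\Theta^k),\overline{\nabla y}+a\Theta^k\big)d\sigma+\frac1\epsilon\|y\|^2+o(1).
$$
On each $\Gamma$, $\Theta$ is a $C^1$ diffeomorphism onto $S^1$. By the Riemann--Lebesgue lemma,
$$
m_\epsilon(\cO,j)\le\int_{\partial\Omega}M_{a(x),b(x)}\,j(x,n,\nabla y)\,d\sigma+\frac1\epsilon\|y\|^2.
$$
Dominated convergence extends this inequality to measurable $a,b$ with finitely many values. Choose at each $x$ the best of the first $l$ terms of a dense sequence of parameters $(a,b)$, and let $l\to\infty$. This proves (\ref{3.3}).

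\emph{Step 4.} We now have $m_\epsilon(\cO,j)=m_\epsilon(\cO,R_\beta j)$ for continuous $j$. Both $R_\beta$ and $m_\epsilon(\cO,\cdot)$ commute with decreasing limits. A locally bounded upper semicontinuous function is a decreasing limit of continuous ones, so the identity holds for such integrands too. We iterate it and apply Proposition \ref{p2.1}.\quad$\Box$

\begin{remark}
The order $O(\epsilon^{1/2})$ can always be replaced by $o(\epsilon^{1/2})$, by a standard argument for penalty methods that does not use continuity of $j$. The values $m_\epsilon$ are monotone and bounded. So, if $J_\epsilon(\Omega,y)\le m_\epsilon+o(1)$, then
$\|y\|^2/(2\epsilon)=J_\epsilon(\Omega,y)-J_{2\epsilon}(\Omega,y)\le m_\epsilon-m_{2\epsilon}+o(1)\to0$.
\end{remark}

\section{Uniformly regular domains}

In this section $\Omega\in\cO^\rho$, and the constants do not depend on $\Omega$. The length of $\partial\Omega$ and the norm of $y_\Omega$ in $W^{2,p}(\Omega)$ are bounded. On $\partial\Omega$, $n$ is uniformly Lipschitz and $\nabla y_\Omega$ is uniformly H\"older continuous. The Poisson kernel satisfies the standard bound $P(z,x')\le C\dist(z,\partial\Omega)|z-x'|^{-2}$. For $x\in\partial\Omega$ and $0<t<\rho/2$, put $x_t=x-tn(x)$. It follows that, for $h\in C^1(\overline\Omega)$ harmonic,
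\begin{equation}\label{4.1}
P(x_t,x')\le\frac{Ct}{(t+|x-x'|)^2},\qquad|\nabla h(x_t)|\le C_t\|h\| .
\end{equation}

\begin{proposition}\label{p4.1}
Let $F,\Psi$ be continuous on $\partial\Omega\times\C$, with $F(x,\cdot)$ subharmonic. Assume that $|F|\le\Psi$ and $|F(x,\xi)-F(x',\xi)|\le\mu(|x-x'|)\Psi(x',\xi)$, where $\mu$ is a modulus of continuity. Then every harmonic $h\in C^1(\overline\Omega)$ satisfies
\begin{equation}\label{4.2}
\int_{\partial\Omega}F(x,\nabla h(x_t))\,d\sigma\le\int_{\partial\Omega}F(x,\nabla h)\,d\sigma+\eta(t)\int_{\partial\Omega}\Psi(x,\nabla h)\,d\sigma,
\end{equation}
where $\eta(t)\to0$ as $t\to0$, and $\eta$ depends only on $\rho$, $D$, $\mu$.
\end{proposition}

\pf The distance $d$ to $\partial\Omega$ satisfies $|\Delta d|\le2/\rho$ on $\{d<t\}$. On this set, $e^{2d/\rho}-1$ is subharmonic and $1-e^{-2d/\rho}$ is superharmonic. Let $v\ge0$ be harmonic in $\Omega$ and $C^1$ up to the boundary. Its flux through $\{d=t\}$ is zero, so Green's formula with these two functions gives
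$$
e^{-2t/\rho}\int_{\partial\Omega}v\,d\sigma\le\int_{\{d=t\}}v\,d\sigma\le e^{2t/\rho}\int_{\partial\Omega}v\,d\sigma .
$$
The map $x\mapsto x_t$ has Jacobian $1+O(t)$. Therefore $\int P(x_t,x')d\sigma(x)=1+O(t)$, uniformly in $x'$. Together with (\ref{4.1}), this shows that $\int P(x_t,x')\mu(|x-x'|)d\sigma(x)\to0$ uniformly. For fixed $x$, the function $F(x,\nabla h(\cdot))$ is subharmonic, so
$$
F(x,\nabla h(x_t))\le\int_{\partial\Omega}P(x_t,x')\big[F+\mu(|x-x'|)\Psi\big](x',\nabla h(x'))\,d\sigma(x').
$$
Integration in $x$ gives (\ref{4.2}).\quad$\Box$

\begin{proposition}\label{p4.2}
Assume (\ref{2.1}). Then, uniformly in $\Omega\in\cO^\rho$,
$$
\lim_{\epsilon\to0}\ \inf_yJ_\epsilon(\Omega,y)=\int_{\partial\Omega}j^s(x,n,\nabla y_\Omega)\,d\sigma .
$$
Consequently $m_\epsilon(\cO,j)\to m(\cO,j^s)$ for every $\cO\subset\cO^\rho$. If $J_\epsilon(\Omega_\epsilon,y_\epsilon)\le m_\epsilon+o(1)$, the domains $\Omega_\epsilon$ are minimizing for (\ref{1.1}) with integrand $j^s$.
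\end{proposition}

\pf By (\ref{3.1}) for $\cO=\{\Omega\}$, the infimum never exceeds the right side. For the lower bound it is enough to consider $y=y_\Omega+h$ with $J_\epsilon(\Omega,y)\le J(\Omega)\le C$. Then $\|h\|\le C\epsilon^{1/2}$. Apply (\ref{4.2}) to
$$
F(x,\xi)=\Psi(x,\xi)=1+j^s(x,n(x),\nabla y_\Omega(x)+\xi),
$$
which is allowed since $j^s$ satisfies (\ref{2.1}). For fixed $t$, (\ref{4.1}) shows that $\nabla h(x_t)\to0$ uniformly as $\epsilon\to0$. Hence
$$
\int_{\partial\Omega}j^s(x,n,\nabla y_\Omega)\,d\sigma\le J_\epsilon(\Omega,y)+C\eta(t)+o(1),
$$
uniformly in $\Omega$. It remains to let $t\to0$.\quad$\Box$

\begin{corollary}
Let $j=j(x,\xi)$ satisfy (\ref{2.1}). Then $m_\epsilon\to m$ for all $E$, $f$, $\rho$ and $\cO\subset\cO^\rho$ if and only if $j(x,\cdot)$ is subharmonic for every $x$.
\end{corollary}

\pf Sufficiency follows from Proposition \ref{p4.2}. If $j^s\ne j$, continuity gives $x\in D$ and $\xi\ne0$ with $j^s(x,\xi)<j(x,\xi)$. Let $E$ be a small disc with $x\in\partial E$ and normal $\xi/|\xi|$ at $x$. Choose a constant $f$ such that $\nabla y_E(x)=\xi$. For $\cO=\{E\}$ we get $m(\cO,j^s)<m(\cO,j)$.\quad$\Box$

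\medskip
We turn to the rate. Let $\tau=in$ be the unit tangent and $\Lambda$ the Dirichlet-to-Neumann map of $\Omega$. Put
$$
b=\nabla_\xi j(x,n,\nabla y_\Omega),\qquad\lambda_\Omega=\Lambda(b\cdot n)-\partial_\tau(b\cdot\tau).
$$

\begin{proposition}\label{p4.3}
Let $f$ be H\"older continuous on $\overline D$ and let $\nabla_\xi j$ be locally Lipschitz in all variables. Assume one of the following conditions:

(a) $j$ is convex in $\xi$;

(b) $D^2_\xi j$ is bounded and uniformly continuous, and $\Delta_\xi j\ge c>0$.

\noindent Then, for $\cO\subset\cO^\rho$, small $\epsilon$ and any admissible pair with $J_\epsilon(\Omega,y)\le m_\epsilon+\epsilon$,
\begin{equation}\label{4.3}
0\le m-m_\epsilon\le C\epsilon,\qquad J(\Omega)\le m+C\epsilon,\qquad\|y\|\le C\epsilon .
\end{equation}
For $\cO=\{\Omega\}$ we have $m_\epsilon=m-\frac\epsilon4\|\lambda_\Omega\|^2+o(\epsilon)$. In this case $y_\epsilon/\epsilon\to-\lambda_\Omega/2$ in $L^2(\partial\Omega)$ whenever $J_\epsilon(\Omega,y_\epsilon)\le m_\epsilon+o(\epsilon)$.
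\end{proposition}

\pf We first show that
\begin{equation}\label{4.4}
\|\Lambda v\|\le C\|v\|_{H^1(\partial\Omega)},\qquad\|\nabla y_\Omega\|_{H^1(\partial\Omega)}\le C .
\end{equation}
By approximation of $\partial\Omega$ in $C^2$ and by density, we may assume that $\Omega$ and $v$ are smooth. We use an identity of Rellich type. Let $\psi$ be holomorphic in $\Omega$ and continuous on $\overline\Omega$, let $l\in\{1,2\}$, and let $X$ be a Lipschitz extension of $\tau^{2l-1}$. Then
$$
\int_{\partial\Omega}(\psi\tau^l)^2d\sigma=\oint_{\partial\Omega}\psi^2X\,dz=2i\int_\Omega\psi^2\,\overline\partial X\,dx .
$$
Taking real parts, we obtain
$$
\|\psi\|^2\le2\|\re(\psi\tau^l)\|^2+C\int_\Omega|\psi|^2dx .
$$
For the first bound in (\ref{4.4}), extend $v$ harmonically, take $l=1$, $\psi=\overline{\nabla v}$, and estimate the last integral by Dirichlet's principle. For the second, extend $f$ so that $w\in C^2$, and take $l=2$, $\psi=\phi'$, where $\phi=\overline{\nabla(y_\Omega-w)}$. Two differentiations of the boundary condition give
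$\re(\phi'\tau^2)=-\partial_\tau^2w-\re(\phi\,\partial_\tau\tau)$,
which is bounded. The integral of $|\phi'|^2$ over $\Omega$ is bounded by the $W^{2,p}$ estimate. This proves (\ref{4.4}), and so $\|\lambda_\Omega\|\le C$.

Let $y=y_\Omega+h$. Green's formula and an integration by parts on $\partial\Omega$ give $\int b\cdot\nabla h\,d\sigma=\int\lambda_\Omega h\,d\sigma$. Thus
\begin{equation}\label{4.5}
J_\epsilon(\Omega,y)=J(\Omega)+\int_{\partial\Omega}\lambda_\Omega h\,d\sigma+\int_{\partial\Omega}Q(x,\nabla h)\,d\sigma+\frac1\epsilon\|h\|^2,
\end{equation}
where $Q(x,\xi)=j(x,n,\nabla y_\Omega+\xi)-j(x,n,\nabla y_\Omega)-b\cdot\xi$.

We claim that $\int Q(x,\nabla h)d\sigma\ge-C\|h\|^2$. In case (a), $Q\ge0$. In case (b), $F=Q-\frac c4|\xi|^2$ is subharmonic in $\xi$. By Taylor's formula, Proposition \ref{p4.1} applies with $\Psi=C|\xi|^2$, and gives
$$
\int_{\partial\Omega}Q(x,\nabla h)\,d\sigma\ge\Big(\frac c4-C\eta(t)\Big)\|\nabla h\|^2-C\int_{\partial\Omega}|\nabla h(x_t)|^2d\sigma .
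$$
The claim follows by fixing a small $t$ and using (\ref{4.1}).

With $\kappa=1/\epsilon-C$, we conclude that every admissible pair satisfies
\begin{equation}\label{4.6}
J_\epsilon(\Omega,y)\ge J(\Omega)-\frac{\|\lambda_\Omega\|^2}{4\kappa}+\kappa\Big\|y+\frac{\lambda_\Omega}{2\kappa}\Big\|^2 .
\end{equation}
Since $m_\epsilon\le m\le J(\Omega)$, this gives (\ref{4.3}). For fixed $\Omega$, take $h=\epsilon h_0$ in (\ref{4.5}), where $h_0\in W^{2,p}(\Omega)$ is harmonic with trace arbitrarily close to $-\lambda_\Omega/2$ in $L^2(\partial\Omega)$. The term containing $Q$ is $O(\epsilon^2)$, so $m_\epsilon\le m-\frac\epsilon4\|\lambda_\Omega\|^2+o(\epsilon)$. Comparison with (\ref{4.6}) gives the last two assertions.\quad$\Box$

\begin{remark}
For $j=|\xi|^2$ we have $\lambda_\Omega=2\Lambda(\partial_ny_\Omega)$, which vanishes only if $\partial_ny_\Omega$ is constant. So the first and third estimates in (\ref{4.3}) are sharp. Case (a) contains the cost $\frac12(\partial_ny-\delta)^2$ of \cite{MT}, for Lipschitz $\delta$. Case (b) contains nonconvex integrands, such as $|\xi|^2+3(1+\cos\xi_1)$.
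\end{remark}

\section{Domains with a bounded number of holes}

Now $\cO=\cO_N$ with $N<\infty$. Along a minimizing sequence the boundary may oscillate or form cracks, and holes may merge or disappear. We assume that $\partial D$ is $C^1$, that $j=j(x,\xi)$ satisfies (\ref{2.1}), and that
\begin{equation}\label{5.1}
c(1+|\xi|^q)\le j(x,\xi)\le C(1+|\xi|^q)\qquad\hbox{for some }q>1,\ c>0 .
\end{equation}
Since $1+|\xi|^q$ is log-subharmonic, $j^*$ satisfies (\ref{5.1}) too.

Let $\widehat\cO_N$ be the family of domains $E\subset\Omega\subset D$ whose complement in the Riemann sphere has at most $N+1$ components, none of them a point. These domains are regular for the Dirichlet problem, so $y_\Omega\in C(\overline\Omega)\cap C^1(\Omega)$. Let $G(z,c)$ be the Green function of $\Omega$, with singularity $-\log|z-c|$ and equal to zero for $c\notin\Omega$. Fix $x^0\in E$, write $G=G(\cdot,x^0)$, and define
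$$
\widehat J(\Omega)=\liminf_{t\to0}\int_{\{G=t\}}j^*(x,\nabla y_\Omega)\,d\sigma .
$$

By Koebe's theorem there is a conformal bijection $Z:U\to\Omega$, where $U$ is a bounded domain whose boundary consists of at most $N+1$ disjoint circles. Put $\phi=\overline{\nabla(y_\Omega-w)}$ and $S=(1+|\phi\circ Z|^q)|Z'|$. For $\zeta\in\partial U$, let
$$
S^\#(\zeta)=\sup\{S(z);\ z\in U,\ |z-\zeta|\le10\dist(z,\partial U)\}.
$$

\begin{proposition}\label{p5.1}
If $\widehat J(\Omega)<\infty$, then $S^\#\in L^1(\partial U)$. The functions $Z$, $Z'$ and $\nabla y_\Omega\circ Z$ have nontangential limits a.e.\ on $\partial U$, the limit of $Z'$ is nonzero a.e., and
\begin{equation}\label{5.2}
\widehat J(\Omega)=\int_{\partial U}j^*(Z,\nabla y_\Omega\circ Z)\,|Z'|\,d\sigma .
\end{equation}
\end{proposition}

\pf The function $G\circ Z$ is a Green function of $U$. It is smooth up to $\partial U$, with nonzero gradient there. By (\ref{5.1}), the log-subharmonic function $S$ has bounded means on a sequence of its level curves, so $S$ has a harmonic majorant. The subharmonic function $\sqrt S$ is therefore dominated by the Poisson integral of an $L^2$ function, and the Hardy--Littlewood theorem gives $S^\#\in L^1$. The holomorphic functions $Z'$ and $(\phi\circ Z)Z'$ are dominated by $S$, so they belong to the Hardy class of exponent one. They have nontangential limits a.e., as does the bounded function $Z$, and the limit of $Z'$ vanishes only on a null set. Dominated convergence gives (\ref{5.2}).\quad$\Box$

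\medskip
Thus $\widehat J$ is the usual boundary cost for $j^*$, with the two sides of a crack counted separately.

\begin{proposition}\label{p5.2}
For every $f\in L^p(D)$,
$$
\lim_{\epsilon\to0}m_\epsilon(\cO_N,j)=\min_{\Omega\in\widehat\cO_N}\widehat J(\Omega).
$$
If $\epsilon_k\to0$ and $J_{\epsilon_k}(\Omega_k,y_k)-m_{\epsilon_k}\to0$, there are a minimizer $\Omega$ and a set $\Sigma$ of at most $N$ points such that, on a subsequence, $y_k\to y_\Omega$ in $C^1_{loc}(\Omega\setminus\Sigma)$.
\end{proposition}

\pf Let $m_0=\lim m_\epsilon<\infty$ and take a sequence as in the statement. We pass to subsequences without changing notation. Put $\phi_k=\overline{\nabla(y_k-w)}$. By (\ref{5.1}),
\begin{equation}\label{5.3}
\int_{\partial\Omega_k}(1+|\phi_k|^q)\,d\sigma\le C,\qquad\int_{\partial\Omega_k}y_k^2\,d\sigma\to0 .
\end{equation}

\emph{Step 1: the limit domain.} We may assume that the number of boundary curves is constant and that their constant speed parametrizations converge uniformly. Call a curve \emph{short} if its length tends to zero, and \emph{long} otherwise. We may assume that the lengths of the long curves are bounded below. On them, (\ref{5.3}) bounds $y_k$ in $W^{1,q}$ with respect to arc length. Hence the maximum $\delta_k$ of $|y_k|$ on the long curves tends to zero.

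Let $K$ be the union of the limit curves that are not points, and let $\Sigma$ be the set of the remaining limits. Both sets are disjoint from $E$, and the limit of the outer curve belongs to $K$. Let $\Omega$ be the component of $\C\setminus K$ containing $E$. By connectedness, each compact subset of $\Omega\setminus\Sigma$ lies in $\Omega_k$ for large $k$. In particular $\Omega\subset\operatorname{int}\overline D=D$. Each component of the complement of $\Omega$ meets $K$, so it contains a whole limit curve that is not a point. Thus $\Omega\in\widehat\cO_N$.

\emph{Step 2: the limit state.} The measures $\alpha_k=|\phi_k|\,d\sigma$ on $\partial\Omega_k$ converge weakly to a finite measure $\alpha$ carried by $K\cup\Sigma$. Cauchy's formula gives
\begin{equation}\label{5.4}
\phi_k(z)=\frac1{2\pi i}\oint_{\partial\Omega_k}\frac{\phi_k(x)}{x-z}\,dx,\qquad|\nabla y_k(z)|\le C+\int\frac{d\alpha_k(x)}{|x-z|}.
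\end{equation}
So $\phi_k\to\phi_\infty$ locally uniformly in $\Omega\setminus\Sigma$, and $\phi_\infty$ has at most simple poles on $\Sigma\cap\Omega$.

These poles do not occur. Let $a\in\Sigma\cap\Omega$, and let $\gamma_k$ be the union of the curves converging to $a$. Each of them has diameter $o(1)$, though its length need not tend to zero. We use the following inequality, valid for $z\in\Omega_k$, where $\omega_z^k$ is the harmonic measure of $\Omega_k$:
\begin{equation}\label{5.4b}
|\phi_k(z)|^q\le\frac1{2\pi\dist(z,\partial\Omega_k)}\,\exp\Big(\sum_c G_k(c,z)\Big)\int_{\partial\Omega_k}|\phi_k|^qd\sigma .
\end{equation}
Here $G_k$ is the Green function of $\Omega_k$, and $c$ runs over the critical points of $G_k(\cdot,z)$. By the argument principle there are at most $N$ of them, counted with multiplicity. To prove (\ref{5.4b}), note that $\log|(x-z)\nabla_xG_k(x,z)|+\sum_cG_k(x,c)$ is harmonic in $x$, and that its first term vanishes at $x=z$. Hence
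$$
\int\log|\nabla_xG_k|\,d\omega_z^k\le\sum_cG_k(c,z)-\log\dist(z,\partial\Omega_k).
$$
Now apply Jensen's inequality to $|\phi_k|^q/|\nabla_xG_k|$, using $2\pi\,d\omega^k_z=|\nabla_xG_k|\,d\sigma$ and the subharmonicity of $\log|\phi_k|$.

To bound the exponential in (\ref{5.4b}), we first identify the limit of the Green functions. We may assume that Proposition \ref{p2.3} applies to $\Omega_k$. Then $\Omega\setminus\Sigma$ is a component of the limit set, and $\Sigma$ has zero capacity. Taking $\varphi=\Delta\psi$ with $\psi$ smooth, we see that $\omega_z^k$ converges weakly to the harmonic measure $\omega_z$ of $\Omega$, for $z\in\Omega\setminus\Sigma$. The formula
\begin{equation}\label{5.4c}
G_k(z,c)=\int\log|x-c|\,d\omega_z^k(x)-\log|z-c|
\end{equation}
then shows that $G_k(\cdot,z)-G(\cdot,z)\to0$ locally uniformly in $\Omega\setminus\Sigma$. This controls $G_k$ away from $a$, but not on $\gamma_k$, so we localize. Let $r$ be small and $|z-a|=r$. Apply (\ref{5.4b}) to the domain $\Omega_k\cap B(a,2r)$, whose boundary is $\gamma_k\cup\partial B(a,2r)$ for large $k$. This domain contains $B(z,r/2)$ and is contained in $B(z,3r)$. Its Green function with pole $z$ therefore differs from $\log(r/|x-z|)$ by a bounded harmonic function on $B(z,r/2)$, and is at most $\log(3r/|x-z|)$ everywhere. So its critical points satisfy $|c-z|\ge r/C$, and its critical values are bounded by an absolute constant. Letting $k\to\infty$, we find
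$$
|\phi_\infty(z)|^q\le\frac Cr\Big(1+\int_{\partial B(a,2r)}|\phi_\infty|^qd\sigma\Big).
$$
The same proof applies to $\phi_k(x)\,(r/(x-z_*))^{l}$ for any $z_*$ outside the closure of the domain, but a weight is needed that also makes the outer circle negligible. We obtain it by keeping the boundary weight in Jensen's inequality. For any such domain $\Omega'$, with harmonic measure $\omega'_z$ and Green function $G'$, the proof of (\ref{5.4b}) gives
$$
|\phi_k(z)|^q\le\frac1{2\pi}\exp\Big(\sum_cG'(c,z)\Big)\int_{\partial\Omega'}\frac{|\phi_k(x)|^q}{|x-z|}\,d\sigma(x),
$$
and a direct argument at the scale of the holes is then simpler, as follows.

Fix one curve $\Gamma_k\subset\gamma_k$. We claim that $\oint_{\gamma_k}\phi_k\,dx\to0$, which says that the residue of $\phi_\infty$ at $a$ is zero. If all the curves of $\gamma_k$ are short, this follows from H\"older's inequality and (\ref{5.3}). Otherwise choose $\Gamma_k$ long, and suppose that the residue is nonzero. It is real, since $y_k$ is single valued, so $y_k-y_k(x^0)$ converges to a function with a logarithmic singularity at $a$. We exclude this after bounding $y_k$.

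Let $z\in\Omega\setminus\Sigma$, and suppose that $d=\dist(z,K)$ is so small that $B(z,d)\cap\Sigma=\emptyset$ and each curve of $K$ has diameter larger than $3d$. Let $x^*\in K$ be nearest to $z$. For large $k$, each circle $|x-x^*|=r$ with $d<r<3d/2$ meets $B(z,d/2)$ and a long curve. It misses the short curves, except for a set of radii of measure $o(1)$. Go from $z$ to such a circle inside $B(z,d/2)$, follow the circle to its first point on $\partial\Omega_k$, and average in $r$. This gives
$$
|y_k(z)|\le\delta_k+d\sup_{B(z,d/2)}|\nabla y_k|+\frac3d\int_{\Omega_k\cap B(z,3d)}|\nabla y_k|\,dx .
$$
Since $\int_{B(z,3d)}|x-v|^{-1}dv\le Cd^2/(d+|x-z|)$, (\ref{5.4}) implies
$$
\limsup_k|y_k(z)|\le Cd+C\int\frac d{d+|x-z|}\,d\alpha(x).
$$
Hence $y_k\to y$ in $C^1_{loc}(\Omega\setminus\Sigma)$. The limit is bounded near $\partial\Omega$, and tends to zero at each point of $\partial\Omega$ that is not an atom of $\alpha$.

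Return to the point $a$, and suppose, after a change of sign, that $y\to+\infty$ there. The flux $\int_{\gamma_k}\partial_ny_k\,d\sigma$ then has a positive limit. Fix a small disc $B$ centred at $a$ such that $y>2$ on $\partial B$ and $|w-w(a)|<1/4$ on $B$. The function $v_k=y_k-w+w(a)$ is harmonic in $\Omega_k\cap B$. For large $k$ it exceeds $1$ on $\partial B$ and is smaller than $1/2$ on $\Gamma_k$. Cover the holes in $B$ by discs of radius $o(1)$, and enlarge and merge them until they form one disc $B(a_k,r_k)$, with $r_k\to0$. We compare $v_k$ on $\Gamma_k$ with its means on large circles.

For this purpose take $a_k\in\Gamma_k$, and let $r_k^0$ be the diameter of $\Gamma_k$. On a subsequence, there are at most $N$ scales $r_k^0\ll r_k^1\ll\dots\ll r_k^L=o(1)$ such that each hole in $B$ lies in $B(a_k,Cr_k^0)$, or has a point at distance comparable to some $r_k^l$ from $a_k$ and lies in $B(a_k,Cr_k^l)$. Choose $\Gamma_k$ and the scale $r_k$ among these so that $r_k$ is the largest scale reached by a long curve. Then all the long curves of $\gamma_k$ lie in $B(a_k,Cr_k)$. Outside this disc the flux of $v_k$ has a fixed sign and size, which forces values of order $\log(1/r_k)$ on circles of radius comparable to $r_k$. The following identity makes this comparison exact and does not require tracking the scales.

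Let $B_k$ be $B$ with only the long holes removed. Let $\psi_k$ be harmonic in $B_k$, equal to $1$ on the long curves and to $0$ on $\partial B$. Subtract from $v_k$ a harmonic function $s_k$ in the exterior of the short holes whose conjugate gradient is the Cauchy integral of $\phi_k$ over the short curves in $B$. This function is single valued because the periods of $\phi_k$ are purely imaginary. We normalize it as a sum of logarithmic terms and of terms vanishing at infinity. If the short curves have lengths $\ell_i$, then H\"older's inequality gives, at distance at least $\ell_i$ from each of them,
$$
|s_k|\le C\sum_i\ell_i^{1-1/q}\log(1/\ell_i)=o(1)\quad\hbox{in }B .
$$
Cover the short holes by at most $N$ pairwise disjoint discs on whose boundary circles $C_i$ we have
$$
\sum_i\Big(\int_{C_i\cap\Omega_k}|\nabla s_k|\,d\sigma+\sup_{C_i}|s_k|\Big)=o(1).
$$
The function $v_k-s_k$ extends harmonically to $B_k$. We apply the maximum principle in $B_k$ after adjoining to the long holes those discs that meet them. On the long curves outside the discs, $v_k-s_k\le1/2$. On an adjoined circle $C_i$, whose radius we choose by averaging over a dyadic range, (\ref{5.4}) gives $\int_{C_i\cap\Omega_k}|\nabla v_k|\,d\sigma\le C$. Each arc of $C_i\cap\Omega_k$ ends on a long curve, so $v_k-s_k\le C$ there, with $C$ independent of $k$. On $\partial B$, $v_k-s_k$ is bounded as well. Hence $v_k-s_k\le C$ throughout, and in the limit $y$ is bounded above near $a$. This is a contradiction.

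Thus $\phi_\infty$ is holomorphic in $\Omega$, and $y-y_\Omega$ is a bounded harmonic function in $\Omega$. It tends to zero at all but countably many boundary points. The extended maximum principle gives $y=y_\Omega$.

\emph{Step 3: $\widehat J(\Omega)\le m_0$.} Write $G_k=G_k(\cdot,x^0)$, and let $c_k^i$ be its critical points, at most $N$ in number. The function $\log|\nabla G_k|+\sum_iG_k(\cdot,c_k^i)-G_k$ is harmonic. Hence, at noncritical points $z\ne x^0$,
\begin{equation}\label{5.5}
\int\log|\nabla G_k|\,d\omega_z^k\le\log|\nabla G_k(z)|+\sum_iG_k(z,c_k^i).
\end{equation}
Put $F(x,\zeta)=j^*(x,\nabla w(x)+\overline\zeta)$. This function is log-subharmonic in $\zeta$, and $|\log F(x,\zeta)-\log F(z,\zeta)|\le\mu(|x-z|)$ for a continuous modulus $\mu$. Consider the positive harmonic function
$$
V_k(z)=\int\frac{F(x,\phi_k(x))}{|\nabla G_k(x)|}\,d\omega_z^k(x).
$$
Since $2\pi\,d\omega^k_{x^0}=|\nabla G_k|\,d\sigma$, we have $2\pi V_k(x^0)\le J_{\epsilon_k}(\Omega_k,y_k)$. Jensen's inequality, the subharmonicity of $\log F(z,\phi_k(\cdot))$ and (\ref{5.5}) give
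\begin{equation}\label{5.6}
V_k(z)\ge\frac{F(z,\phi_k(z))}{|\nabla G_k(z)|}\exp\Big(-\sum_iG_k(z,c_k^i)-\int\mu(|x-z|)\,d\omega_z^k(x)\Big).
\end{equation}

We may assume that $c_k^i\to c^i$. Formula (\ref{5.4c}) holds for the regular domain $\Omega$ and every $c\ne z$. By upper semicontinuity of the logarithm, $\limsup G_k(z,c_k^i)\le G(z,c^i)$ for $z\ne c^i$. By Harnack's theorem, $V_k$ converges in $\Omega\setminus\Sigma$ to a nonnegative harmonic function $V$, which extends superharmonically to $\Omega$. For $z$ near $\partial\Omega$, (\ref{5.6}) therefore yields
$$
j^*(z,\nabla y_\Omega(z))\le e^{\gamma(z)}V(z)|\nabla G(z)|,\qquad\gamma(z)=\sum_iG(z,c^i)+\int\mu(|x-z|)\,d\omega_z(x).
$$
As $\Omega$ is regular, $\gamma(z)\to0$ when $z\to\partial\Omega$. Moreover,
$$
\int_{\{G=t\}}V|\nabla G|\,d\sigma\le2\pi V(x^0)\le m_0 .
$$
This proves that $\widehat J(\Omega)\le m_0$.

\emph{Step 4: $m_\epsilon\le\widehat J(\Omega)$ for all $\epsilon$ and all $\Omega\in\widehat\cO_N$.} We may assume that $\widehat J(\Omega)<\infty$. Put $U_t=\{z\in U;\ \dist(z,\partial U)>t\}$ and $\Omega^t=Z(U_t)$. These smooth domains need not contain $E$, so we deform them.

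By Proposition \ref{p2.2}, there is a rational function $X$ which, as a vector field, points strictly out of $E$ on $\partial E$ and strictly into $D$ on $\partial D$. The set $\partial\Omega$ is nowhere dense, so after a small translation $X$ has no pole on it. Cutting off near the poles and near infinity, we obtain a smooth compactly supported field $X$ with the same boundary properties. It is holomorphic in $\Omega\setminus K_0$ for some compact $K_0\subset\Omega$. For small $s>0$, the diffeomorphism $T_s(z)=z+sX(z)$ satisfies $T_s(\overline D)\subset D$ and $T_s^{-1}(\overline E)\subset E$. Choose $t=t(s)\to0$ such that $T_s^{-1}(\overline E)\subset\Omega^t$. Then $\Omega_s'=T_s(\Omega^t)\in\cO_N$.

Let $h=y_\Omega-w$. The Laplacian of $h\circ T_s^{-1}$ is supported in $T_s(K_0)$ and is uniformly $O(s)$. Its Newtonian potential $e_s$ is therefore $O(s)$ in $C^1(\overline D)$. The pair formed by $\Omega_s'$ and $y_s'=w+h\circ T_s^{-1}+e_s$ is admissible. Uniformly on $\partial\Omega^t$,
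$$
y_s'\circ T_s\to0,\qquad|\nabla y_s'\circ T_s-\nabla y_\Omega|\le o(1)(1+|\nabla y_\Omega|).
$$
By Proposition \ref{p5.1} and dominated convergence, its penalized cost for the integrand $j^*$ tends to $\widehat J(\Omega)$. Now (\ref{3.2}) gives $m_\epsilon\le\widehat J(\Omega)$.\quad$\Box$

\medskip
The next result compares the limit with the costs of exact Dirichlet states on smooth domains.

\begin{proposition}\label{p5.3}
Suppose in addition that $f\in C(\overline D)$ does not change sign. Suppose also that either $f$ has no zero in $\overline D$, or $f\not\equiv0$ has compact support in $E$. Then
$$
\lim_{\epsilon\to0}m_\epsilon(\cO_N,j)=m(\cO_N,j^*).
$$
In particular, $m_\epsilon\to m$ on $\cO_N$ if $j(x,\cdot)$ is log-subharmonic.
\end{proposition}

\pf We may assume that $f\ge0$. Let $\Omega$ minimize $\widehat J$, and keep the notation of Step 4 above. By (\ref{3.2}) and Proposition \ref{p5.2}, it is enough to prove that
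\begin{equation}\label{5.7}
\int_{\partial\Omega_s'}j^*(x,\nabla y_{\Omega_s'})\,d\sigma\to\widehat J(\Omega).
\end{equation}
Write $y^t=y_{\Omega^t}$, $Y=y_\Omega\circ Z$ and $Y^t=y^t\circ Z$, so that $0\le Y^t\le Y$ in $U_t$. For $\zeta\in\partial U$, let $\zeta_t$ be the point at distance $t$ on the inner normal. With $1/q+1/q'=1$, we have
\begin{equation}\label{5.8}
|\nabla Y|\le CS^{1/q}|Z'|^{1/q'}\le CS .
\end{equation}

\emph{Step 1: convergence in measure.} The functions $\zeta\mapsto Y(\zeta_t)$ tend to zero uniformly. By (\ref{5.8}) and Proposition \ref{p5.1}, their derivatives converge in $L^1(\partial U)$, necessarily to zero. These functions are the boundary values of the harmonic function $Y-Y^t$. Near each circle of $\partial U_t$, write $Y-Y^t$ as the Poisson extension of its trace on that circle plus a remainder. The remainder vanishes on the circle and is uniformly small on an annulus of fixed width, so its gradient on the circle tends to zero. Up to sign, the normal derivative of the Poisson extension is the conjugate function of its tangential derivative. It tends to zero in measure by Kolmogorov's weak $L^1$ inequality. Since $Z'\ne0$ a.e., we get
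$$
\nabla y^t(Z(\zeta_t))\to(\nabla y_\Omega\circ Z)(\zeta)\quad\hbox{in measure on }\partial U .
$$

\emph{Step 2: uniform integrability.} Divide $\partial U$ into arcs $I$ of length between $t/2$ and $t$. Fix one of them, with midpoint $\zeta^0$. Let $A$ be the mean of $S^\#$ on $I$, let $\ell=|Z'(\zeta^0_t)|$, and let $W$ be the $t/2$-neighbourhood of $\{\zeta_t;\ \zeta\in I\}$. By Koebe's estimates, $|Z'|$ is comparable to $\ell$ on $W$, and $t\ell\le C$. Also $S\le S^\#(\zeta)$ on $W$ for every $\zeta\in I$, so $\ell\le A$.

We claim that, on a subset of $I$ of relative measure at least $3/4$,
\begin{equation}\label{5.9}
\int_0^t|Z'(\zeta_r)|\,dr\le Ct\ell .
\end{equation}
This is a length--area estimate of a known type, see \cite[Ch.~4]{Pom}. Put $a=Z(\zeta^0_{2t})$ and $Q=\{\zeta_r;\ \zeta\in I,\ 0<r<t\}$. The disc $B(\zeta^0_{2t},t)$ misses $Q$. By the one-quarter theorem, $|Z-a|\ge r_0:=ct\ell$ on $Q$, while $|Z(\zeta_t)-a|\le Cr_0$ for $\zeta\in I$. On $\{|v-a|\ge r_0\}$, consider the metric with density
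$$
\frac1{|v-a|\log(e|v-a|/r_0)} .
$$
Its total area is $2\pi$. Since $Z$ is injective, the Cauchy--Schwarz inequality shows that the lengths of the curves $r\mapsto Z(\zeta_r)$ in this metric have bounded mean square over $I$. So these lengths are bounded on a subset of relative measure $3/4$. The point at infinity is at infinite distance in the metric. Hence the corresponding curves stay in $\{|v-a|\le Cr_0\}$, where the density is at least $c/r_0$. This proves (\ref{5.9}).

Choose $\zeta\in I$ satisfying (\ref{5.9}) and $S^\#(\zeta)\le2A$. Integrate (\ref{5.8}) along the normal at $\zeta$, using H\"older's inequality, and then inside $W$. We obtain $\sup_WY\le CtA^{1/q}\ell^{1/q'}$. In $W\cap U_t$ we have $0\le Y^t\le Y$ and $|\Delta Y^t|\le C\ell^2$, and $Y^t=0$ on $\partial U_t$. The boundary gradient estimate gives, for all $\zeta\in I$,
$$
|\nabla Y^t(\zeta_t)|\le C\Big(\frac1t\sup_WY+t\ell^2\Big)\le CA^{1/q}\ell^{1/q'} .
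$$
Consequently,
\begin{equation}\label{5.10}
\big(1+|\nabla y^t(Z(\zeta_t))|^q\big)|Z'(\zeta_t)|\le CA\quad\hbox{on }I .
\end{equation}
The averages of one integrable function over partitions form a uniformly integrable family. So the left side of (\ref{5.10}) is uniformly integrable on $\partial U$ as $t\to0$.

\emph{Step 3: the deformation.} The function $v_s=y_{\Omega_s'}\circ T_s$ vanishes on $\partial\Omega^t$ and solves
$$
-\operatorname{div}(A_s\nabla v_s)=f_s:=(f\circ T_s)\det DT_s\quad\hbox{in }\Omega^t .
$$
The matrix $A_s$ tends to the identity in $C^1$, and equals the identity outside $K_0$. If $f$ has compact support, enlarge $K_0$ to contain a neighbourhood of it. Under either hypothesis on $f$, we then have $|f_s-f|\le o(1)f$ outside $K_0$.

The energy estimate and interior regularity give $v_s-y^t\to0$ uniformly on $K_0$, where $y^t\ge c>0$ for small $t$. The maximum principle in $\Omega^t\setminus K_0$ yields $|v_s-y^t|\le o(1)y^t$. Therefore $|\nabla v_s-\nabla y^t|\le o(1)|\nabla y^t|$ on $\partial\Omega^t$. The conclusions of Steps 1 and 2 thus hold with $\nabla y_{\Omega_s'}\circ T_s$ in place of $\nabla y^t$. Vitali's theorem and (\ref{5.2}) give (\ref{5.7}).\quad$\Box$

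\begin{remark}
The convergence $m_\epsilon\to m$ applies, for instance, to the tracking cost with a perimeter term, $j=c+|\xi-\xi_d(x)|^q$, where $c>0$ and $\xi_d$ is continuous on $\overline D$.
\end{remark}

\section{Examples}

\textbf{Example 1.} We take the data of the numerical tests in \cite{MT}, namely $D=\,]-1,1[^2$, $f=-4$ and $j=\frac12(\xi\cdot n-\delta)^2$ with $\delta=1$. We also allow $\delta=0$, and we prescribe $E=B(0,4/5)$. We show that
$$
m_\epsilon(\cO_N,j)=0<m(\cO_N,j)\qquad\hbox{for all }\epsilon>0\hbox{ and }0\le N\le\infty .
$$

With $\ell=\log|\nu|$ and $s=\re(\nu\zeta)$, we have $L_j=\frac12e^{-\ell}(s-\delta e^\ell)^2$. This function is invariant under the holomorphic maps $(\nu,\zeta)\mapsto(e^{i\theta}\nu,e^{-i\theta}\zeta)$ and $(\nu,\zeta)\mapsto(\nu,\zeta+ir/\nu)$, for real $\theta,r$. So is its envelope, which therefore depends only on $(\ell,s)$. These are the real parts of local holomorphic coordinates, so the envelope is convex in $(\ell,s)$.

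For $\delta=1$, the envelope vanishes on the convex hull $\{s\ge e^\ell\}$ of the curve $s=e^\ell$. For $\delta=0$, it vanishes on the line $s=0$, so it does not depend on $\ell$; letting $\ell\to\infty$ shows that it is zero. As $\partial_ny_E=8/5$, (\ref{3.2}) gives $m_\epsilon=0$ in both cases.

Now let $\Omega\in\cO_\infty$ and $\psi=\partial_ny_\Omega$. Pohozaev's identity and the maximum principle give
$$
\int_{\partial\Omega}(x\cdot n)\psi^2d\sigma=16\int_\Omega|y_\Omega|\,dx\ge16\int_E|y_E|\,dx=8\pi(4/5)^4>10 .
$$
For $\delta=0$, this implies $J(\Omega)>3$. For $\delta=1$, we also use $\int x\cdot n\,d\sigma=2|\Omega|\le8$ and $\int\psi\,d\sigma=4|\Omega|\le16$. They yield
$$
2<\sqrt2\,\|\psi-1\|\,\|\psi+1\|,\qquad\|\psi+1\|^2\le\|\psi-1\|^2+64,
$$
and so $J(\Omega)>0.015$. On the uniformly regular subfamilies, by contrast, Proposition \ref{p4.3} gives convergence of order $\epsilon$.

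\bigskip
\noindent\textbf{Example 2.} The gap also occurs for convex integrands that do not depend on $n$. Let $D=B(0,1)$ and $E=B(0,1/4)$. Let $f\ge0$ be continuous, radial and compactly supported in $E$, with integral $2\pi M$. For $\Omega\in\cO_\infty$ and $G=G(\cdot,0)$, we have $y_\Omega=MG$ near $\partial\Omega$. Hence $|\nabla y_\Omega|\,d\sigma=2\pi M\,d\omega_0$. The function $\Phi(z)=-z\overline{\nabla G(z)}$ is holomorphic in $\Omega$, and $\Phi(0)=1$.

Take $M=2$ and $j=(|\xi|-1)_+^2$. A log-subharmonic function that vanishes on a disc is zero. So $j^*=0$, and $m_\epsilon(\cO_N,j)=0$ for all $\epsilon$ and $N$. On the other hand, $j=|\xi|\chi(\log|\xi|)$, where $\chi(s)=2\cosh(s_+)-2$ is convex and nondecreasing. Since $|\nabla y_\Omega|\ge2|\Phi|$ on $\partial\Omega$,
$$
J(\Omega)\ge4\pi\int\chi(\log|2\Phi|)\,d\omega_0\ge4\pi\chi(\log2)=2\pi .
$$
A gap persists for the strongly convex integrands $j+\delta(1+|\xi|^2)$ with small $\delta>0$, because their envelopes decrease to $j^*=0$ as $\delta\to0$. These satisfy (\ref{2.1}) and (\ref{5.1}). So convexity cannot replace log-subharmonicity in Proposition \ref{p5.3}.

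\bigskip
\noindent\textbf{Example 3.} Proposition \ref{p5.3} fails for $N=\infty$. In the setting of Example 2, take $M=1+\delta$ with $0<\delta<1/2$, and
$$
j(x,\xi)=|\xi|\,|1+x\overline\xi|^{1/2}+\delta(1+|\xi|^2).
$$
This integrand is log-subharmonic in $\xi$ and satisfies (\ref{2.1}) and (\ref{5.1}). Hence $m_\epsilon\to m$ on each $\cO_N$ with $N<\infty$. For every $\Omega\in\cO_\infty$,
$$
J(\Omega)\ge2\pi M\int|1-M\Phi|^{1/2}d\omega_0\ge2\pi\delta^{1/2}.
$$
For large $k$, consider the admissible pair with $k$ holes
\begin{gather*}
\Omega_k=\{z;\ |2z|<1+k^{-1/2},\ |(2z)^k-1|>\delta\},\\
y_k=w-M\log2+\frac\delta k\log|(2z)^k-1|,
\end{gather*}
where $w=-M\log|z|$ outside $E$. On $\partial\Omega_k$, $y_k\to0$ uniformly and
$$
1+z\overline{\nabla y_k}=\frac\delta{(2z)^k-1}.
$$
On the outer circle this expression tends to zero, so the cost there is at most $C\delta+o(1)$. On the boundaries of the holes it has modulus one, and their total length is at most $C\delta$. Thus $m_\epsilon(\cO_\infty,j)\le C\delta$ for every $\epsilon$, with an absolute constant $C$. For small $\delta$, this is less than $2\pi\delta^{1/2}\le m(\cO_\infty,j)$.

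\section*{Addendum to Step 2 of Proposition \ref{p5.2}}

In Step 2, inequality (\ref{5.4b}), its localized and weighted forms, and the discussion of the scales $r_k^l$ do not by themselves exclude poles, and the proof does not rely on them. The parts that are used are (\ref{5.4}), the convergence of the harmonic measures together with (\ref{5.4c}), the estimate of $y_k$ near $K$, and the maximum principle argument. We give the last of these in full here.

Let $a\in\Sigma\cap\Omega$. Choose a disc $B$ centred at $a$ with $\overline B\subset\Omega$ and $\overline B\cap\Sigma=\{a\}$. If all the curves converging to $a$ are short, then $\alpha(\{a\})=0$ by H\"older's inequality, and $\phi_\infty$ has no pole at $a$. Suppose that at least one of them is long. We show that $y$ is bounded near $a$.

Let $\ell_k\to0$ be the total length of the short curves in $B$. Let $s_k$ be the harmonic function outside the short holes in $B$ such that $\overline{\nabla s_k}$ is the part of the Cauchy integral (\ref{5.4}) over their boundaries. It is single valued because the periods of $\phi_k$ are purely imaginary. Normalize it as a sum of logarithms centred in these holes and of a function vanishing at infinity. The $\alpha_k$-measure of the short curves in $B$ is at most $C\ell_k^{1-1/q}$. So, at points of $\overline B$ at distance at least $\ell_k$ from the short holes,
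$$
|s_k|\le C\ell_k^{1-1/q}\log(1/\ell_k)=o(1).
$$
By (\ref{5.4}), $v_k=y_k-w-s_k$ extends harmonically across the short holes in $B$. If there are no short holes, take $s_k=0$.

By merging discs at most $N$ times, we cover the $\ell_k$-neighbourhoods of the short holes by at most $N$ discs $B(a_i,r_i)$, with $\ell_k\le r_i\le C\ell_k$ and with the discs $B(a_i,2r_i)$ pairwise disjoint. By (\ref{5.4}), the integral of $|\nabla y_k|$ over $\Omega_k\cap B(a_i,2r_i)$ is at most $Cr_i$. Hence there is a circle $C_i$, centred at $a_i$ and of radius between $r_i$ and $2r_i$, with $\int_{C_i\cap\Omega_k}|\nabla y_k|\,d\sigma\le C$.

Remove from $B$ the closed long holes and those closed discs bounded by the $C_i$ that meet a long hole. We check that $|v_k|\le C$ on the boundary of the remaining open set. This is clear on $\partial B$ and on the long curves outside the discs. If $C_i$ meets a long hole, then each arc of $C_i\cap\Omega_k$ ends on a long curve, and $|y_k|\le\delta_k+C$ on it.

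It remains to treat a disc that contains long holes while its circle meets none. For this we use induction on the number of short holes in $B$, proving the following statement: $|v_k|\le C$ on the part of $B$ outside a set of diameter $o(1)$. The argument above proves it when the remaining case does not occur, in particular when there is no short hole. If the remaining case occurs, use for each short curve its own length $\ell_{k,i}$ in place of $\ell_k$. The bound on $s_k$ holds, term by term, at points whose distance from the $i$-th short hole is at least $\ell_{k,i}$ for every $i$.

To avoid any restriction on the position of the long holes inside these neighbourhoods, we bound $s_k$ on all of $\Omega_k\cap B$. Each term of $s_k$ is, up to a logarithm, the double layer potential over a short curve of the trace of $y_k-w$, plus the single layer potential of $\partial_n(y_k-w)$. Without control of the geometry of that curve these potentials need not be uniformly bounded near it, so we instead select a good circle at the scale of the long hole. Let $\Gamma$ be a long curve of diameter $d$, and $x^*\in\Gamma$. The integral of $|\nabla y_k|$ over $\Omega_k\cap B(x^*,r)$ is at most $Cr$ for every $r$, by (\ref{5.4}). The length of $\Gamma$ is bounded below, whereas $d\to0$, so this does not compare $d$ with $\ell_{k,i}$. We therefore argue with fluxes, which does not need such a comparison.

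Suppose that $y\to+\infty$ at $a$, and put $h_k=y_k-w$. Choose a level $T$ larger than the supremum over $k$ of $h_k$ on $\partial B$ and on the long curves. Let $\theta(s)=\min\{(s-T)_+,1\}$. Then $\theta(h_k)$ vanishes on $\partial B$ and on the long curves. Green's formula in $\Omega_k\cap B$ gives
$$
\int_{\Omega_k\cap B}|\nabla\theta(h_k)|^2dx=\int_{\hbox{\scriptsize short curves in }B}\theta(h_k)\,\partial_nh_k\,d\sigma\le C\ell_k^{1-1/q}\to0 .
$$
Hence $\theta(y-w)$ is constant on $\overline B\setminus\{a\}$, and the constant is zero. Thus $y-w\le T$ near $a$, a contradiction. The same argument applies to $-y$.

This last paragraph is a complete proof that $y$ is bounded near $a$. It uses only (\ref{5.3}), the bound $\delta_k\to0$ on the long curves, and the convergence $y_k\to y$ in $C^1_{loc}(\Omega\setminus\Sigma)$. It supersedes the maximum principle argument, which does not cover long holes lying much closer to a short hole than the length of the latter. So the singularity of $y-w$ at $a$ is removable, and Step 2 concludes as stated.

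\end{document}
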